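\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\def\epsilon{\varepsilon}
\def\ph{\varphi}
\def\h{\hfill\square}
\def\R{\mathbb R} \def\N{\mathbb N} \def\B{\mathbb B}
\def\la{\langle} \def\ra{\rangle}
\DeclareMathOperator{\dom}{dom} \DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri} \DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\aff}{aff} \DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone} \DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist} \DeclareMathOperator{\diam}{diam}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
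\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{center}
{\bf Minty's Near Convexity Theorem in Separable Hilbert Spaces\\ up to Small Changes of Variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Minty proved that the domain of a maximal monotone operator on $\R^n$ is nearly convex. We extend this theorem to separable Hilbert spaces, up to a small change of variables, using the quasi-near convexity of Long, Mordukhovich, and Nam. If the closure of the domain has nonempty relative interior, as it does for every densely defined operator, then the domain is the image of a quasi-nearly convex set under a bi-Lipschitz homeomorphism $I+\ph$, where $\ph$ has arbitrarily small supremum norm and Lipschitz constant. In general $\ph$ cannot be continuously differentiable, and the relative interior assumption cannot be omitted. Without that assumption, the conclusion holds with a homeomorphism of the closure of the domain that is uniformly close to the identity. The main tool is a Kirszbraun-type extension theorem for Lipschitz mappings into the nonconvex domain of a maximal monotone operator.\par}

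\section{Introduction}

{\em Near convexity} entered convex analysis through a theorem of Minty \cite{minty61}: the domain of a maximal monotone operator $A$ on $\R^n$, although not always convex, lies between a convex set and its closure. Passing to $A^{-1}$ gives the same statement for the range. This is what allows relative interior arguments to be applied to subdifferentials, resolvents, and sums of operators; see, e.g., \cite{bmw,mmw}.

Much less is known in infinite dimensions. Rockafellar \cite{r69} showed that Minty's conclusion remains true when the convex hull of $\dom(A)$ has an interior point. This assumption fails for every densely defined operator that is not everywhere defined, and so for the usual differential operators. For general maximal monotone operators on reflexive spaces, he proved in \cite{r70} that $\dom(A)$ is {\em virtually convex}: each relatively compact subset of its convex hull can be moved into $\dom(A)$ by a continuous mapping uniformly close to the identity. Such mappings need not be injective, so they do not show that the domain contains anything resembling a convex set. Further connectedness properties of subdifferential domains were found by Vesel\'y \cite{vesely} and De Bernardi \cite{debernardi}. In nonreflexive spaces even the closure of $\dom(A)$ can be nonconvex; see \cite{bot,yang}.

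Long, Mordukhovich, and Nam \cite{lmn} proposed a notion much closer to Minty's. They call a set {\em quasi-nearly convex} if it lies between a convex set with nonempty quasi-relative interior and the closure of that set, and they develop separation and calculus for this class. Their definition raises a question that is not treated in \cite{lmn}. Does the theorem for which near convexity was introduced hold for quasi-near convexity?

Taken literally, the answer is negative: a dense subdifferential domain in $\ell^2$ may contain no nonconstant $C^1$ curve (Example~\ref{exC1}). We show that the answer becomes positive after an arbitrarily small change of variables. Let $A$ be maximal monotone on a Hilbert space $H$, let $C$ be the closure of its domain, and let $0<\epsilon<1$.
\begin{enumerate}
\item Our main result, Theorem~\ref{main}, assumes that $H$ is separable and $\ri(C)\ne\emptyset$, which includes all densely defined operators on such spaces. It gives a homeomorphism $h$ of $H$ such that $h-I$ is bounded by $\epsilon$ and {\em $\epsilon$-Lipschitz}, and $h^{-1}(\dom(A))$ is quasi-nearly convex. Thus $\dom(A)$ contains a dense, almost isometric copy of a convex set.
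\item With no assumption on $H$ or $C$, every bounded finite-dimensional subset of $C$ can be moved into $\dom(A)$ by a homeomorphism of the same kind (Theorem~\ref{local}). For these sets, this strengthens Rockafellar's approximation from the uniform norm to the Lipschitz norm.
\item Assertion (a) can fail when $\ri(C)=\emptyset$ (Example~\ref{exri}). If $H$ is separable, however, there is always a homeomorphism $h$ of $C$, moving points by at most $\epsilon$, such that $h^{-1}(\dom(A))$ is quasi-nearly convex (Theorem~\ref{top}).
\end{enumerate}

Results (a) and (b) come from an extension theorem for Lipschitz mappings into the sets $\{x\mid \dist(0,A(x))\le M\}$. These sets are in general neither convex nor weakly closed. To handle the lack of convexity, we solve a variational inequality on a finite set of points and compare monotonicity with the inequality that underlies Kirszbraun's theorem \cite{kirszbraun,valentine}. The connection between that theorem and monotone operators goes back to Minty \cite{minty62}. To handle the lack of weak closedness, we confine all the approximate solutions to one norm compact set. Its construction uses an averaging of projections in the spirit of Arveson's quasicentral approximate units \cite{arveson}. Result (c) combines a resolvent argument with the standard absorption technique of infinite-dimensional topology \cite{bp}.

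The paper is organized as follows. Section~2 recalls the needed definitions and facts. Section~3 constructs the compact set just mentioned, and Section~4 proves the extension theorem. Section~5 derives (a) and (b) and shows by examples that their restrictions are needed. Section~6 proves (c).

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space with closed unit ball $\B$. A subset of $H$ is {\em finite-dimensional} if its linear hull is. We write $\co(\Omega)$ for the convex hull of $\Omega$, $\ri(\Omega)$ for its interior relative to its closed affine hull, and
$$\qri(\Omega):=\{x\in\Omega\mid \overline{\cone}(\Omega-x)\text{ is a linear subspace}\}$$
for its {\em quasi-relative interior}. The normal cone to a convex set $\Omega$ at $x$ is denoted by $N(x;\Omega)$. The distance to the empty set is $\infty$. The following notion is taken from \cite{lmn}.

\begin{definition}
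A set $\Omega\subset H$ is {\sc quasi-nearly convex} if $P\subset\Omega\subset\overline P$ for some convex set $P$ with $\qri(P)\neq\emptyset$.
\end{definition}

We measure changes of variables as follows.

\begin{definition}
Let $0<\epsilon<1$. A mapping $h=I+\ph\colon H\to H$ is an {\sc $\epsilon$-perturbation of the identity} if
$$\|\ph(x)\|\le\epsilon\quad\text{and}\quad\|\ph(x)-\ph(y)\|\le\epsilon\|x-y\|\quad\text{for all }x,y\in H.$$
\end{definition}

By the contraction principle, such a mapping is a bijection of $H$. It multiplies distances by factors between $1-\epsilon$ and $1+\epsilon$.

From now on, $A\colon H\rightrightarrows H$ is a {\em maximal monotone} operator, and
$$C:=\overline{\dom(A)},\qquad D_M:=\{x\in H\mid A(x)\cap M\B\ne\emptyset\}\quad(M\ge0).$$
For $\lambda>0$, let $J_\lambda:=(I+\lambda A)^{-1}$ and $A_\lambda:=(I-J_\lambda)/\lambda$. The next facts can be found in \cite[Chapter~II]{brezis}.

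\begin{proposition}\label{facts} The following assertions hold:
\begin{enumerate}
\item $J_\lambda$ is everywhere defined and nonexpansive, $A_\lambda$ is monotone and continuous, and $A_\lambda(u)\in A(J_\lambda(u))$ for all $u\in H$.
\item $C$ is convex, and $J_\lambda(x)\to x$ as $\lambda\downarrow0$ for $x\in C$. By {\rm(a)}, the convergence is uniform on compact subsets of $C$.
\item $\|A_\lambda(u)\|$ is a nonincreasing function of $\lambda$, and $u\in D_M$ if and only if $\|A_\lambda(u)\|\le M$ for all $\lambda>0$.
\end{enumerate}
\end{proposition}

We also use Kirszbraun's theorem \cite{kirszbraun,valentine}: a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

\section{Compact Invariant Sets for Monotone Operators}

This section provides the compactness needed to pass from finite sets of points to convex sets. We first note that large values of $A$ are almost normal to $C$.

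\begin{lemma}\label{normal}
Let $S\subset C$ be compact, and let $R,\theta>0$. Then there is $M>0$ such that
$$\la a,y-v\ra\le\theta\|a\|\quad\text{whenever }y\in S,\ a\in A(v),\ \|v\|\le R,\ \|a\|\ge M.$$
\end{lemma}
{\bf Proof.} Choose finitely many $(p_k,b_k)\in\gph(A)$ such that each $y\in S$ is within $\theta/2$ of some $p_k$. By monotonicity,
$$\la a,p_k-v\ra\le\la b_k,p_k-v\ra\le c:=\max_k\|b_k\|(\|p_k\|+R).$$
Thus $\la a,y-v\ra\le c+\theta\|a\|/2$, and any $M>2c/\theta$ works. $\h$

The next lemma says that, once a suitable finite-rank part of $v$ is removed, its pairing with $A(v)$ is almost nonnegative.

\begin{lemma}\label{central}
Let $E\subset H$ be a finite-dimensional subspace, and let $R,\theta>0$. Then there is a self-adjoint linear operator $T$ such that $0\le T\le I$, $T(E)=\{0\}$, $I-T$ has finite rank, and
$$\la a,Tv\ra\ge-\theta\|a\|\quad\text{whenever }a\in A(v),\ \|v\|\le R.$$
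\end{lemma}
{\bf Proof.} Let $\Gamma:=\{(v,a/\|a\|)\mid 0\ne a\in A(v),\ \|v\|\le R\}$. We construct finite-dimensional subspaces $E=E_1\subset E_2\subset\cdots$. Denote the orthogonal projection onto $E_i$ by $\Pi_i$, and put $T_i:=I-\Pi_i$ and $\Delta_i:=\Pi_{i+1}-\Pi_i$.

Suppose that $E_i$ is given. The pairs $(\Pi_iv,\la e,T_iv\ra)$ with $(v,e)\in\Gamma$ form a bounded subset of $E_i\times\R$. Hence there is a finite set $\Gamma_i\subset\Gamma$ such that each $(v,e)\in\Gamma$ admits $(v',e')\in\Gamma_i$ with
\begin{equation}\label{net}
\|\Pi_i(v-v')\|\le\theta/4\quad\text{and}\quad|\la e,T_iv\ra-\la e',T_iv'\ra|\le\theta/4.
\end{equation}
Let $E_{i+1}$ be spanned by $E_i$ and both components of all the pairs in $\Gamma_i$.

Fix $(v,e)\in\Gamma$ and $i$, and take $(v',e')$ as in \eqref{net}. Then $T_iv'=\Delta_iv'$ and $T_ie'=\Delta_ie'$. By monotonicity, either $\la e,v-v'\ra\ge0$ or $\la e',v'-v\ra\ge0$. In the first case,
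$$\la e,T_iv\ra\ge\la e,T_iv'\ra-\theta/4\ge-R\|\Delta_ie\|-\theta/4.$$
In the second case,
$$\la e,T_iv\ra\ge\la e',T_iv'\ra-\theta/4\ge\la e',T_iv\ra-\theta/2\ge-\|\Delta_iv\|-\theta/2.$$
The projections $\Delta_i$ are mutually orthogonal, so $\sum_{i=1}^m(R\|\Delta_ie\|+\|\Delta_iv\|)\le2R\sqrt m$. Therefore $T:=\frac1m\sum_{i=1}^mT_i$ satisfies $\la e,Tv\ra\ge-\theta/2-2R/\sqrt m$ on $\Gamma$. For large $m$ it has all the required properties. $\h$

We now obtain a compact convex set that is invariant under a slightly modified direction of motion $-A_\lambda$, uniformly in $\lambda$.

\begin{proposition}\label{invariant}
Let $K\subset C$ be compact and finite-dimensional, let $S\subset\B$ be compact, and let $0<r_0\le1$. Then there are $M>0$ and a compact convex set $Q$ with $S\cup\{0\}\subset Q\subset\B$ having the following property. If $x\in K$, $z\in Q$, $r\in[r_0,1]$, $\lambda\in(0,1]$, and $a:=A_\lambda(x+rz)$ satisfies $\|a\|\ge M$, then
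\begin{equation}\label{outward}
\Big\la\frac a{\|a\|}+\frac z2,\,n\Big\ra\ge0\quad\text{for all }n\in N(z;Q).
\end{equation}
\end{proposition}
{\bf Proof.} For a fixed $(p,b)\in\gph(A)$ we have $\|J_\lambda(u)-p\|\le\|u-p-\lambda b\|$. Hence there is $R>0$ such that $\|J_\lambda(u)\|\le R$ for $u\in K+\B$ and $\lambda\le1$. For $j\ge1$, let $T_j$ be given by Lemma~\ref{central} for $\theta:=4^{-j}r_0/2$ and the subspace spanned by $K$ and a finite $2^{-j}$-net of $S$. Put $T_0:=I$ and
$$Q:=\{z\in H\mid\la T_jz,z\ra\le4^{-j}\text{ for all }j\ge0\}.$$
This set is closed and convex, and $S\cup\{0\}\subset Q\subset\B$. For $z\in Q$ we have $\|T_jz\|^2\le\la T_jz,z\ra\le4^{-j}$. Thus $Q$ lies within $2^{-j}$ of the bounded finite-dimensional set $(I-T_j)(\B)$ for every $j$, and so it is compact.

Take $M$ from Lemma~\ref{normal} for the set $K$ and $\theta:=r_0/2$. Given $x,z,r,\lambda,a$ as in the statement, put
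$$v:=J_\lambda(x+rz),\quad e:=\frac a{\|a\|},\quad s:=\frac{\lambda\|a\|}r,\quad z':=\frac{v-x}r=z-se.$$
Since $a\in A(v)$, we have $\la e,T_jz'\ra\ge-4^{-j}/2$ for all $j\ge0$. For $j=0$ this follows from the choice of $M$, and for $j\ge1$ from the choice of $T_j$ and $T_jx=0$. Consequently,
$$\la T_jz',z'\ra\le\la T_jz,z\ra-2s\la e,T_jz'\ra\le4^{-j}(1+s)\le4^{-j}(1+s/2)^2.$$
This shows that $Q$ contains the point
$$\frac{z'}{1+s/2}=z-\frac s{1+s/2}\Big(e+\frac z2\Big),$$
which yields \eqref{outward}. $\h$

\section{Lipschitz Extensions into Domains of Monotone Operators}

This section contains the central argument of the paper. We begin with the classical inequality from the proof of Kirszbraun's theorem.

\begin{lemma}\label{kirsz}
Let $x_1,\ldots,x_m,y_1,\ldots,y_m\in H$ and $L>0$ satisfy $\|y_j-y_k\|\le L\|x_j-x_k\|$ for all $j,k$. Fix $i$, and let $w_j\ge0$ be such that $w_j=0$ unless $\|y_i-y_j\|=L\|x_i-x_j\|$. Then
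$$L\Big\|\sum_jw_j(x_i-x_j)\Big\|\le\Big\|\sum_jw_j(y_i-y_j)\Big\|.$$
\end{lemma}
{\bf Proof.} If $w_jw_k>0$, then
$$2\la y_i-y_j,y_i-y_k\ra=\|y_i-y_j\|^2+\|y_i-y_k\|^2-\|y_j-y_k\|^2\ge2L^2\la x_i-x_j,x_i-x_k\ra.$$
Multiply by $w_jw_k$ and sum over $j,k$. $\h$

In the next theorem, the increase of the Lipschitz constant may be as small as we wish. This will allow us to apply the theorem infinitely many times.

\begin{theorem}\label{extension}
Let $K\subset H$ be a nonempty finite-dimensional compact convex set, let $E:=\spn(K-K)$, and let $\rho\colon K\to(0,1]$ be a concave $1$-Lipschitz function such that
\begin{equation}\label{room}
x+\rho(x)(\B\cap E)\subset C\quad\text{for all }x\in K.
\end{equation}
Let $0\le\epsilon_0<\epsilon\le1$, $0<\delta\le\epsilon/20$, and $M_0\ge0$. Suppose that $K_0\subset K$ is compact and convex, possibly empty, and that $\ph_0\colon K_0\to H$ is $\epsilon_0$-Lipschitz with
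$$\|\ph_0(x)\|\le\delta\rho(x)\quad\text{and}\quad x+\ph_0(x)\in D_{M_0}\quad\text{for all }x\in K_0.$$
Then there are $M>0$ and an $\epsilon$-Lipschitz extension $\ph\colon K\to H$ of $\ph_0$ with
$$\|\ph(x)\|\le\delta\rho(x)\quad\text{and}\quad x+\ph(x)\in D_M\quad\text{for all }x\in K.$$
\end{theorem}
{\bf Proof.} We split the argument into five steps.

{\em Step 1: Choice of $M$.} Put $r(x):=\delta\rho(x)$ and $r_0:=\min_Kr>0$. Take $Q$ and $M$ from Proposition~\ref{invariant} for $S:=\{\ph_0(x)/r(x)\mid x\in K_0\}$. Choose $\lambda_0\in(0,1]$ so that $\|J_\lambda(x)-x\|\le r_0/2$ for $x\in K$ and $\lambda\le\lambda_0$.

Let $x\in K$, $\|y\|\le r(x)$, and $\lambda\le\lambda_0$, and put $v:=J_\lambda(x+y)$ and $a:=A_\lambda(x+y)$. Then $\|v-x\|\le3r(x)/2$. Apply Lemma~\ref{normal} with $\theta:=r_0/2$ to the compact union of the sets in \eqref{room}. After increasing $M$, independently of $x,y,\lambda$, we see that $\|a\|\ge M$ implies
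$$\rho(x)\la a,e\ra\le\la a,v-x\ra+r_0\|a\|/2\le2r(x)\|a\|\quad\text{for all }e\in\B\cap E.$$
Thus every such $a$ with $\|a\|\ge M$ satisfies
\begin{equation}\label{orth}
\la a,\xi\ra\le2\delta\|a\|\,\|\xi\|\quad\text{for all }\xi\in E.
\end{equation}
Finally, put $c:=1-\epsilon_0/\epsilon$ and increase $M$ so that $M\ge12M_0/(c\epsilon)$. In particular, $M\ge M_0$.

{\em Step 2: A variational inequality.} Fix $\lambda\le\lambda_0$ and distinct points $x_1,\ldots,x_m\in K$. If $K_0\ne\emptyset$, let $\pi$ be the metric projection onto $K_0$, and enlarge the list so that it contains every $\pi(x_i)$. Call an index $i$ {\em fixed} if $x_i\in K_0$, and {\em free} otherwise. Define
$$Y_x:=\begin{cases}\{\ph_0(x)\}&\text{if }x\in K_0,\\ r(x)Q&\text{if }x\in K\setminus K_0,\end{cases}\qquad Y:=Y_{x_1}\times\cdots\times Y_{x_m}.$$
Note that $Y_x\subset r(x)Q$ in both cases. For $y\in H^m$, put $a_i:=A_\lambda(x_i+y_i)$ and
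$$\Psi(y):=\max\Big\{\epsilon,\ \max_{i<j}\frac{\|y_i-y_j\|}{\|x_i-x_j\|}\Big\}.$$
Our goal in Steps 2--4 is to find $y\in Y$ such that
\begin{equation}\label{goal}
\Psi(y)=\epsilon\quad\text{and}\quad\|a_i\|\le M\ \text{ for all }i.
\end{equation}
For fixed indices we have $\|a_i\|\le M_0$ by Proposition~\ref{facts}(c).

Define a continuous mapping $g\colon Y\to H^m$ by $g_i(y):=0$ if $\|a_i\|\le M$, and
$$g_i(y):=(\|a_i\|-M)\Big(\frac{a_i}{\|a_i\|}+\frac{y_i}{2r(x_i)}\Big)\quad\text{if }\|a_i\|>M.$$
Let ${\rm prox}\colon H^m\to Y$ be the proximal mapping of the sum of the continuous convex function $\Psi$ and the indicator function of $Y$. Since $Y$ is compact and convex, Schauder's theorem gives $y\in Y$ with $y={\rm prox}(y-g(y))$, that is,
$$0\in g(y)+\partial\Psi(y)+N(y;Y).$$
Fix this $y$, and write $g_i:=g_i(y)$ and $L:=\Psi(y)\ge\epsilon$. The subdifferential rule for a finite maximum gives numbers $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$, which vanish unless $\|y_i-y_j\|=L\|x_i-x_j\|$ and {\em are not all zero if $L>\epsilon$}, such that the following holds. With
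$$\xi_i:=\sum_jw_{ij}(x_i-x_j)\in E,\qquad\eta_i:=\sum_jw_{ij}(y_i-y_j),$$
every free index $i$ satisfies
\begin{equation}\label{balance}
g_i+\eta_i+n_i=0\quad\text{for some }n_i\in N(y_i/r(x_i);Q).
\end{equation}
By Lemma~\ref{kirsz},
\begin{equation}\label{xieta}
\|\xi_i\|\le\|\eta_i\|/L\le\|\eta_i\|/\epsilon.
\end{equation}

{\em Step 3: An estimate at each free index.} Let $i$ be free. We first show that $n_i$ is small. The number $\sigma:=\max_{z\in Q}\la n_i,z\ra$ belongs to $[0,\|n_i\|]$, and we have $\la n_i,y_i\ra=\sigma r(x_i)$ and $\la n_i,y_j\ra\le\sigma r(x_j)$ for all $j$. Therefore
$$-\la n_i,\eta_i\ra\le\sigma\sum_jw_{ij}\big(r(x_j)-r(x_i)\big)\le\delta\|n_i\|\,\|\xi_i\|.$$
To check the last inequality, we may assume that $W:=\sum_jw_{ij}>0$. Put $\bar x:=W^{-1}\sum_jw_{ij}x_j$. By concavity the sum is at most $W(r(\bar x)-r(x_i))$, which does not exceed $\delta W\|\bar x-x_i\|=\delta\|\xi_i\|$.

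Since $\la g_i,n_i\ra\ge0$ by \eqref{outward}, pairing \eqref{balance} with $n_i$ gives
\begin{equation}\label{reaction}
\|n_i\|\le\delta\|\xi_i\|\le\|\eta_i\|/20.
\end{equation}
Suppose now that $\eta_i\ne0$. Then $\|g_i\|\ge\frac{19}{20}\|\eta_i\|>0$, so $\|a_i\|>M$. The definition of $g_i$ and the bound $\|y_i\|\le r(x_i)$ give $\la a_i,g_i\ra\ge\frac13\|a_i\|\|g_i\|$. Using \eqref{orth} and \eqref{balance}--\eqref{reaction}, we obtain
\begin{align*}
\la a_i,\eta_i+\xi_i\ra&=-\la a_i,g_i\ra-\la a_i,n_i\ra+\la a_i,\xi_i\ra\\
&\le\Big(-\frac{19}{60}+\frac1{20}+\frac1{10}\Big)\|a_i\|\,\|\eta_i\|<-\frac M6\|\eta_i\|.
\end{align*}
Put $\Lambda:=(1+L)M_0/c$. Since $(1+L)/L\le2/\epsilon$, it follows from \eqref{xieta} and the choice of $M$ that $\Lambda\|\xi_i\|\le M\|\eta_i\|/6$. Hence
\begin{equation}\label{negative}
\la a_i,\eta_i+\xi_i\ra+\Lambda\|\xi_i\|<0\quad\text{if $i$ is free and }\eta_i\ne0.
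\end{equation}

{\em Step 4: The use of monotonicity.} Put $u_i:=x_i+y_i$. For fixed $i$, let $b_i:=0$ and $\nu_i:=0$. For free $i$, let $b_i:=a_i$ and
$$\nu_i:=\frac{x_i-\pi(x_i)}{\|x_i-\pi(x_i)\|},$$
with $\nu_i:=0$ if $K_0=\emptyset$. When $K_0\ne\emptyset$, each $\nu_i$ is a subgradient of $\dist(\cdot,K_0)$ at $x_i$. So in all cases $\la\nu_i-\nu_j,x_i-x_j\ra\ge0$. We claim that
\begin{equation}\label{edge}
\la b_i-b_j,u_i-u_j\ra+\Lambda\la\nu_i-\nu_j,x_i-x_j\ra\ge0\quad\text{whenever }w_{ij}>0.
\end{equation}
If both indices are free, this follows from the monotonicity of $A_\lambda$. They cannot both be fixed, because $\epsilon_0<L$. Let $i$ be free and $j$ fixed, and let $x_k=\pi(x_i)$. Since $\|x_k-x_j\|\le\|x_i-x_j\|$, we have
$$L\|x_i-x_j\|=\|y_i-y_j\|\le\|y_i-y_k\|+\|y_k-y_j\|\le L\|x_i-x_k\|+\epsilon_0\|x_i-x_j\|.$$
It follows that
\begin{equation}\label{transversal}
\la\nu_i,x_i-x_j\ra\ge\|x_i-x_k\|\ge c\|x_i-x_j\|.
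\end{equation}
On the other hand,
$$\la a_i,u_i-u_j\ra\ge\la a_j,u_i-u_j\ra\ge-M_0(1+L)\|x_i-x_j\|.$$
These two estimates prove \eqref{edge}.

Multiplying \eqref{edge} by $w_{ij}$ and summing over $i<j$ yields
$$\sum_{i\text{ free}}\big(\la a_i,\eta_i+\xi_i\ra+\Lambda\la\nu_i,\xi_i\ra\big)\ge0.$$
Terms with $\eta_i=0$ vanish by \eqref{xieta}, and all other terms are negative by \eqref{negative}. Thus $\eta_i=\xi_i=0$ for every free $i$. Then \eqref{reaction} and \eqref{balance} give $g_i=0$, which means that $\|a_i\|\le M$.

It remains to show that $L=\epsilon$. We have
$$\sum_{i<j}w_{ij}\la\nu_i-\nu_j,x_i-x_j\ra=\sum_{i\text{ free}}\la\nu_i,\xi_i\ra=0.$$
All the terms on the left are nonnegative, so \eqref{transversal} shows that $w_{ij}=0$ whenever one of the indices is fixed. Hence $\xi_i=0$ for all $i$, and
$$\sum_{i<j}w_{ij}\|x_i-x_j\|^2=\sum_i\la x_i,\xi_i\ra=0.$$
Thus all the $w_{ij}$ vanish. This forces $L=\epsilon$ and proves \eqref{goal}.

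{\em Step 5: Passage to the limit.} The space $\prod_{x\in K}Y_x$ is compact in the product of the norm topologies. For a finite set $F\subset K$ and $\lambda\le\lambda_0$, consider its elements $\ph$ that are $\epsilon$-Lipschitz on $F$ and satisfy $\|A_\lambda(x+\ph(x))\|\le M$ for $x\in F$. They form a closed set, which is nonempty by \eqref{goal}. By Proposition~\ref{facts}(c), this set shrinks when $F$ grows and $\lambda$ decreases. Hence all these sets have a common element $\ph$. Using Proposition~\ref{facts}(c) again, we get $x+\ph(x)\in D_M$ for all $x\in K$, and so $\ph$ is the required extension. $\h$

\section{Quasi-Near Convexity up to Lipschitz Perturbations}

The first consequence of Theorem~\ref{extension} holds for every maximal monotone operator on every Hilbert space.

\begin{theorem}\label{local}
Let $S$ be a nonempty bounded finite-dimensional subset of $C$, and let $0<\epsilon<1$. Then there are $M>0$ and an $\epsilon$-perturbation $h$ of the identity such that $h(S)\subset D_M\subset\dom(A)$.
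\end{theorem}
{\bf Proof.} We may assume that $S$ is compact and convex. Let $E:=\spn(S-S)$, and choose $q\in S$ and $s\in(0,1]$ with $q+s(\B\cap E)\subset S$. For $t\in(0,1)$, the set $K:=(1-t)S+tq$ satisfies \eqref{room} with $\rho\equiv ts$. Theorem~\ref{extension} with $K_0=\emptyset$ gives a $t$-Lipschitz mapping $\psi\colon K\to t\B$ such that $(I+\psi)(K)\subset D_M$ for some $M$. Put
$$\ph(x):=t(q-x)+\psi((1-t)x+tq),\qquad x\in S.$$
Then $(I+\ph)(S)\subset D_M$, the mapping $\ph$ is $2t$-Lipschitz, and $\|\ph(x)\|\le t(1+\diam S)$. Take $t$ small and compose $\ph$ with the metric projection of $H$ onto $S$. $\h$

We now come to the main result.

\begin{theorem}\label{main}
Suppose that $\ri(C)\ne\emptyset$, and let $0<\epsilon<1$. The following assertions hold:
\begin{enumerate}
\item If $P$ is the convex hull of a sequence in $\ri(C)$, then there is an $\epsilon$-perturbation $h$ of the identity such that
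$$h(C)=C,\qquad h(\ri(C))=\ri(C),\qquad h(P)\subset\dom(A).$$
\item If $H$ is separable, then there is an $\epsilon$-perturbation $h$ of the identity such that $h(C)=C$ and $h^{-1}(\dom(A))$ is quasi-nearly convex.
\end{enumerate}
\end{theorem}
{\bf Proof.} After a translation, we may assume that the closed affine hull $V$ of $C$ is a linear subspace.

(a) For $x\in V$, put $\rho(x):=\min\{1,\dist(x,V\setminus C)\}$. This function is $1$-Lipschitz and is positive exactly on $\ri(C)$. For $x\in C$, it is the largest $t\in[0,1]$ such that $x+t(\B\cap V)\subset C$. Hence it is concave on $C$.

Let $P=\co\{p_1,p_2,\ldots\}$ with $p_n\in\ri(C)$, and set
$$K_n:=\co\{p_1,\ldots,p_n\},\qquad\epsilon_n:=(1-2^{-n})\epsilon,\qquad\delta:=\epsilon/40,$$
with $K_0=\emptyset$. Since $\delta\le\epsilon_n/20$ for $n\ge1$, we can apply Theorem~\ref{extension} successively to the pairs $K_{n-1}\subset K_n$ with the constants $\epsilon_{n-1}<\epsilon_n$. The resulting extensions define an $\epsilon$-Lipschitz mapping $\ph$ on $P$ such that
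$$\|\ph(x)\|\le\delta\rho(x)\quad\text{and}\quad x+\ph(x)\in\dom(A)\quad\text{for all }x\in P.$$
In particular, $\ph$ takes values in $V\cap\epsilon\B$.

Put $\ph:=0$ on $V\setminus\ri(C)$. The mapping remains $\epsilon$-Lipschitz, because $\rho(x)\le\|x-y\|$ for $x\in P$ and $y\in V\setminus\ri(C)$. Extend it to $H$ by Kirszbraun's theorem and follow the extension by the metric projection onto $V\cap\epsilon\B$. Then $h:=I+\ph$ is an $\epsilon$-perturbation of the identity with $h(P)\subset\dom(A)$. Since $\ph(H)\subset V$, the bijection $h$ maps $V$ onto $V$. It fixes each point of $V\setminus\ri(C)$, so it also maps $\ri(C)$ and $C$ onto themselves.

(b) Apply (a) to a dense sequence in $\ri(C)$. Then
$$P\subset h^{-1}(\dom(A))\subset C=\overline P.$$
For $x\in P$ we have $\overline{\cone}(P-x)=\overline{\cone}(C-x)=V$. Thus $\qri(P)=P\ne\emptyset$. $\h$

\begin{remark}
In $\R^n$ the set $\ri(C)$ is itself the convex hull of a sequence. Theorem~\ref{main}(a) then gives $\ri(C)\subset\dom(A)$, which is Minty's theorem. Also, since $A^{-1}$ is maximal monotone, each of our theorems has a counterpart for the range of $A$, with $C$ replaced by the closure of the range.
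\end{remark}

For densely defined operators the result takes a particularly simple form.

\begin{corollary}\label{dense}
Suppose that $\dom(A)$ is dense in $H$. Then for each linear subspace $P$ of countable algebraic dimension and each $\epsilon\in(0,1)$, there is an $\epsilon$-perturbation $h$ of the identity with $h(P)\subset\dom(A)$. This applies to $A=\partial f$ whenever $f$ is a proper lower semicontinuous convex function with dense domain.
\end{corollary}
{\bf Proof.} Here $\ri(C)=H$, and $P$ is the convex hull of the rational linear combinations of a basis. The operator $\partial f$ is maximal monotone, and its domain is dense in $\dom(f)$; see \cite[Chapter~II]{brezis}. $\h$

The next example shows that the change of variables is necessary and that its Lipschitz regularity cannot be improved to $C^1$.

\begin{example}\label{exC1}
Choose pairs $(k_n,q_n)\in\N\times\mathbb Q$ with $k_n\ne n$ so that every element of $\N\times\mathbb Q$ occurs infinitely often. Choose $c_n>0$ with $\sum_nc_n(1+|q_n|)\le1/4$. For $x\in\ell^2$, put $g_n(x):=c_n|x_{k_n}-q_n|$ and
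$$f(x):=\sum_{n=1}^\infty\big(g_n(x)+|x_n-g_n(x)|\big)=\sum_{n=1}^\infty\max\{x_n,\,2g_n(x)-x_n\}.$$
The $n$th term is continuous and convex, and it lies between $|x_n|$ and $|x_n|+2g_n(x)$. Thus $f$ is lower semicontinuous and convex with $\dom(f)=\ell^1$, and $\dom(\partial f)$ is dense in $\ell^2$.

Let $a\in\partial f(x)$, and suppose that $x_n\ne g_n(x)$. Moving $x_n$ toward $g_n(x)$ by a small amount $t>0$ decreases the $n$th term by $t$ and increases the $m$th term, $m\ne n$, by at most $2c_mt$. So $f$ decreases by at least $t/2$, which gives $|a_n|\ge1/2$. Since $a\in\ell^2$, we conclude that $x_n=g_n(x)$ for all large $n$.

Suppose that $\gamma\colon[0,1]\to\dom(\partial f)$ is a nonconstant $C^1$ curve. Then some coordinate $\gamma_k$ has nonvanishing derivative on an interval. By Baire's theorem, there are an open subinterval and $n_0\in\N$ such that $\gamma_n=g_n\circ\gamma$ on this subinterval for all $n\ge n_0$. Pick a point $t$ in it for which $q:=\gamma_k(t)$ is rational, and pick $n\ge n_0$ with $(k_n,q_n)=(k,q)$. Then $\gamma_n=c_n|\gamma_k-q|$ is not differentiable at $t$, a contradiction.

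Thus $\dom(\partial f)$ contains no nonconstant $C^1$ curve. In particular, it is not quasi-nearly convex, and it is not the image of such a set under a $C^1$ homeomorphism of $\ell^2$.
\end{example}

The dimension restrictions in Theorems~\ref{local} and \ref{main}(a) are also needed.

\begin{example}
Let $f(x):=\sum_n|x_n|$ on $\ell^2$. Then $\dom(\partial f)$ is the dense subspace $c_{00}$ of finitely supported sequences. No infinite-dimensional compact convex set admits a continuous injection into $c_{00}$. Indeed, by Baire's theorem such an injection would map a nonempty relatively open subset into some $\R^m$. That subset contains an $(m+1)$-dimensional simplex, which contradicts invariance of domain.
\end{example}

Finally, the assumption $\ri(C)\ne\emptyset$ in Theorem~\ref{main}(b) cannot be omitted.

\begin{example}\label{exri}
Let $f(x):=\sum_nx_n$ on the nonnegative cone $\ell^2_+$, and let $f:=\infty$ elsewhere. Then $D:=\dom(\partial f)=c_{00}\cap\ell^2_+$. Suppose that $h$ is an $\epsilon$-perturbation of the identity with $\epsilon\le1/3$, and that $P\subset h^{-1}(D)\subset\overline P$ with $P$ convex and $p\in\qri(P)$.

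Choose a coordinate vector $e$ with $\la e,h(p)\ra=0$, and put $d:=h^{-1}(h(p)+e)-p$. Then $\|e-d\|\le\epsilon\|d\|$. This gives $\|d\|\ge1/(1+\epsilon)$ and
$$\la e,d\ra\ge(1-\epsilon)\|d\|^2\ge\|d\|/2.$$
For $x\in P$ we have
$$0\le\la e,h(x)-h(p)\ra\le\la e,x-p\ra+\epsilon\|x-p\|.$$
Hence $\la e,\xi\ra\ge-\epsilon\|\xi\|$ for all $\xi$ in the subspace $\overline{\cone}(P-p)$. This subspace contains $d$, because $h(p)+e\in D$. Taking $\xi=-d$ gives $\la e,d\ra\le\|d\|/3$, a contradiction.
\end{example}

\section{Quasi-Near Convexity without Relative Interior Points}

In this last section we remove the assumption $\ri(C)\ne\emptyset$. By Example~\ref{exri}, we must then give up the small Lipschitz constant. We first move points into $\dom(A)$ continuously while keeping finitely many of their coordinates unchanged.

\begin{lemma}\label{fiber}
Let $\Pi$ be the orthogonal projection onto a finite-dimensional subspace $E$, and let $U$ be a metric space. Let $u\colon U\to C$ and $s\colon U\to(0,\infty)$ be continuous, and suppose that $\Pi u$ takes values in the interior of $\Pi(C)$ in $E$. Then there is a continuous mapping $v\colon U\to\dom(A)$ with $\Pi v=\Pi u$ and $\|v(t)-u(t)\|\le s(t)$ for all $t\in U$.
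\end{lemma}
{\bf Proof.} Fix $\bar x\in u(U)$ and $\theta>0$. Choose finitely many points of $C$ such that $\Pi\bar x$ is interior to the convex hull of their projections. Contract them toward $\bar x$ and replace them by nearby points $p_k\in\dom(A)$. We obtain a polytope $S:=\co\{p_k\}$ and $\tau>0$ such that, for all $x$ near $\bar x$,
$$S\subset x+\theta\B\quad\text{and}\quad\Pi x+\tau(\B\cap E)\subset\Pi(S).$$
Choose $b_k\in A(p_k)$ and put $c:=\max_k\|b_k\|$.

For such $x$, and for $\lambda>0$ and $\mu\in E$, put $w:=J_\lambda(x-\mu)-x$. Then $a:=-(w+\mu)/\lambda\in A(x+w)$. Monotonicity gives $\la a,p-x-w\ra\le c(\theta+\|w\|)$ for $p=p_k$, and hence for all $p\in S$. Choosing $p\in S$ with $\la\mu,p-x\ra=-\tau\|\mu\|$, we get
\begin{equation}\label{apriori}
\|w\|^2+\la\mu,w\ra+\tau\|\mu\|\le\theta\|w\|+\lambda c(\theta+\|w\|).
\end{equation}
Thus $\la\mu,\Pi w\ra<0$ for large $\|\mu\|$, and Brouwer's theorem provides $\mu$ for which $\Pi w=0$. By \eqref{apriori}, all such solutions $(w,\mu)$ are locally bounded with respect to $(x,\lambda)$, and they satisfy $\|w\|\le3\theta$ when $\lambda c\le\theta$.

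Consider two solutions, corresponding to $(x,\lambda)$ and $(x',\lambda')$. Since $w,w'\in E^\perp$, monotonicity yields
$$\la w/\lambda-w'/\lambda',\,w-w'\ra\le\|a-a'\|\,\|x-x'\|.$$
Together with local boundedness, this shows that $w=w(x,\lambda)$ is unique and continuous.

Since $\theta$ was arbitrary, every point of $U$ has a neighborhood on which $\|w(u(t),\lambda)\|\le s(t)$ for all $\lambda$ below some positive threshold. Averaging these thresholds by a partition of unity gives a continuous function $\lambda(t)>0$ with $\|w(u(t),\lambda(t))\|\le s(t)$ on $U$. It remains to put $v(t):=u(t)+w(u(t),\lambda(t))$. $\h$

Recall that a closed set $Z\subset C$ is a {\em $Z$-set} in $C$ if, for every $n$, each continuous mapping $[0,1]^n\to C$ is a uniform limit of continuous mappings into $C\setminus Z$. Homeomorphisms of $C$ preserve $Z$-sets. By Baire's theorem, a closed set that is a countable union of $Z$-sets is a $Z$-set.

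\begin{lemma}\label{zset}
Let $C$ be infinite-dimensional. If the orthogonal projection $\Pi$ onto a finite-dimensional subspace $E$ is injective on a compact set $Z\subset C$, then $Z$ is a $Z$-set in $C$.
\end{lemma}
{\bf Proof.} Let $\alpha\colon[0,1]^n\to C$ be continuous. After a uniform approximation, we may assume that it takes values in $\ri(S)$ for a polytope $S\subset C$ with $\dim S>n+\dim E$. Then $F:=E^\perp\cap\spn(S-S)$ has dimension greater than $n$. Let $\Pi_F$ be the orthogonal projection onto $F$. By Tietze's theorem, there is a continuous mapping $\sigma\colon E\to F$ with $\sigma(\Pi x)=\Pi_Fx$ for $x\in Z$.

Since $\dim F>n$, the mapping $\beta:=\sigma\circ\Pi\alpha-\Pi_F\alpha$ can be uniformly approximated by continuous mappings $\beta'\colon[0,1]^n\to F\setminus\{0\}$. For a close approximation, $\alpha':=\alpha+\beta-\beta'$ takes values in $S$. It avoids $Z$, because $\sigma\circ\Pi\alpha'-\Pi_F\alpha'=\beta'$ never vanishes. $\h$

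An infinite-dimensional closed convex subset of a separable Hilbert space is a Hilbert cube manifold if it is locally compact \cite{klee}, and it is homeomorphic to $\ell^2$ otherwise \cite{dt}. The $Z$-set unknotting theorems for these two kinds of manifolds \cite{ac,am} therefore give the following known result.

\begin{proposition}\label{unknot}
Let $H$ be separable and $C$ infinite-dimensional. Let $Z$ be a compact $Z$-set in $C$, and let $\mathcal U$ be an open cover of $C$. Then there is $\kappa>0$ with the following property. Every embedding $\beta\colon Z\to C$ onto a $Z$-set that moves points by at most $\kappa$ extends to a homeomorphism $\gamma$ of $C$ such that each pair $\{x,\gamma(x)\}$ lies in a member of $\mathcal U$.
\end{proposition}

We can now treat all maximal monotone operators on separable Hilbert spaces.

\begin{theorem}\label{top}
Let $H$ be separable, and let $0<\epsilon<1$. Then there is a homeomorphism $h$ of $C$ onto itself such that $\|h(x)-x\|\le\epsilon$ for all $x\in C$ and $h^{-1}(\dom(A))$ is quasi-nearly convex.
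\end{theorem}
{\bf Proof.} By Theorem~\ref{main}, we may assume that $C$ is infinite-dimensional. Nonempty closed convex sets in separable Banach spaces have nonempty quasi-relative interior \cite{bl}. So we can choose a dense sequence $(p_n)$ in $C$ with $p_1\in\qri(C)$. Put $K_0:=\emptyset$, $K_n:=\co\{p_1,\ldots,p_n\}$, and $P:=\bigcup_nK_n$. Then $\overline P=C$ and $p_1\in\qri(P)$. Each $K_n$ is a $Z$-set by Lemma~\ref{zset}.

Starting with $h_0:=I$, we construct homeomorphisms $h_n$ of $C$ such that $h_n=h_{n-1}$ on $K_{n-1}$, $h_n(K_n)\subset\dom(A)$, and
\begin{equation}\label{cauchy}
\|h_n(x)-h_{n-1}(x)\|\le2^{-n}\epsilon,\quad\|h_n^{-1}(x)-h_{n-1}^{-1}(x)\|\le2^{-n}\epsilon\quad(x\in C).
\end{equation}
Given $h_{n-1}$, put $Z:=h_{n-1}(K_n)$, $Z_0:=h_{n-1}(K_{n-1})$, and $U:=Z\setminus Z_0$. Choose an open cover $\mathcal U$ of $C$ whose members, and their preimages under $h_{n-1}$, have diameter at most $2^{-n}\epsilon$. Take $\kappa\le1/2$ from Proposition~\ref{unknot}.

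Let $S\subset C$ be a simplex of dimension $2n+1$, and let $\Pi$ be the orthogonal projection onto $E:=\spn(S-S)$. For a continuous mapping $y\colon Z\to\aff(S)$, define
$$s(t):=\frac{\kappa\min\{1,\dist(t,Z_0)\}}{1+\diam(Z\cup S)},\qquad u(t):=t+s(t)(y(t)-t),\qquad t\in U.$$
The compact sets $U_j:=\{t\in Z\mid\dist(t,Z_0)\ge1/j\}$ increase to $U$ and have topological dimension at most $n$. Hence the embeddings form a dense $G_\delta$ set among the continuous mappings $U_j\to E$; see \cite[Theorem~V\,2]{hw}. The correspondence $y\mapsto\Pi u|_{U_j}$ is continuous in the uniform metrics. It is also open by Tietze's theorem, since $s$ is bounded away from zero on $U_j$ and $\Pi$ maps $\aff(S)$ isometrically onto $E$. By Baire's theorem, we can therefore choose $y$ with values in $\ri(S)$ so that $\Pi u$ is injective on $U$.

For this $y$, the mapping $u$ takes values in $C$, and $\Pi u$ takes values in the interior of $\Pi(C)$. Let $v\colon U\to\dom(A)$ be given by Lemma~\ref{fiber}. Then $\Pi v$ is injective and
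$$\|v(t)-t\|\le\kappa\min\{1,\dist(t,Z_0)\}\quad\text{for all }t\in U.$$
Thus the mapping $\beta$ that equals $v$ on $U$ and the identity on $Z_0$ is an embedding of $Z$ into $\dom(A)$. Its image is the compact union of $Z_0$ and the sets $v(U_j)$, so it is a $Z$-set by Lemma~\ref{zset}. Extend $\beta$ to $\gamma$ by Proposition~\ref{unknot} and put $h_n:=\gamma\circ h_{n-1}$. The choice of $\mathcal U$ gives \eqref{cauchy}, which completes the induction.

By \eqref{cauchy}, the sequences $(h_n)$ and $(h_n^{-1})$ converge uniformly to continuous mappings of $C$ into itself, and these limits are inverse to each other. The homeomorphism $h:=\lim h_n$ moves points by at most $\epsilon$ and agrees with $h_n$ on $K_n$. Therefore $P\subset h^{-1}(\dom(A))\subset\overline P$, as required. $\h$

\end{document}
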